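# Sharp Safety Margins for Strongly Monotone Stochastic Dynamic Games with Disturbance Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much concentration of measure survives when the players of a stochastic dynamic game react to past disturbances through arbitrary nonlinear strategies. The disturbances are independent over a horizon $T$, and the action sets are closed and convex. The pseudo-gradient is the gradient of a $\mu$-strongly convex function plus a monotone $L$-Lipschitz map, both Lipschitz in the disturbance. Let $\theta=\arctan(L/\mu)$. If the disturbances satisfy Talagrand's transport inequality, we prove that the Nash equilibrium has Gaussian concentration at a scale of order $T^{\theta/\pi}$ for $\theta>0$, and $\log T$ for potential games. The bound does not depend on the dimensions or on the number of players. For every $\theta$, a two-player linear-quadratic game attains it. Under a Slater condition, the result gives margins with which smooth convex coupled chance constraints can be replaced by expected-value constraints whose variational equilibrium is safe. For affine constraints, these margins have the optimal worst-case order in both the horizon and the risk level.

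## I. Introduction

Agents that share an uncertain dynamical system often also share safety requirements, which are naturally written as coupled chance constraints. Such constraints are generally nonconvex, so methods for monotone stochastic generalized games [2] do not apply to them directly. Building on [3], Yadollahi, Kebriaei and Soudjani [1] require instead that each constraint hold in expectation with a margin. Concentration of measure (CoM) then makes the equilibrium safe, without knowledge of the full disturbance law.

That argument uses open-loop information. With actions fixed in advance, a constraint is a known Lipschitz function of the disturbance. Once the players react to the disturbance, the constraint also depends on it through the equilibrium strategies. A common remedy in control is to allow only affine strategies; see, e.g., [4]. Unrestricted adapted strategies appear in [5] and in multistage stochastic variational inequalities [6], and [7] gives algorithms for convex and saddle-point problems in such strategies. To use CoM margins there, one must know whether the equilibrium itself is concentrated, and at what scale.

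Concentration for dependent sequences is usually derived from a contraction or summability condition on the transitions [8], [9], which an equilibrium need not satisfy. Concentration of equilibria in the number of players has been obtained in mean-field models on a fixed horizon [10]. For a strongly monotone game, adding up the effects of single disturbances gives a scale of order $\sqrt T$.

The closest results to ours concern matrices. In a linear-quadratic game, the equilibrium is given by a triangular factorization and a triangular truncation. Truncation has norm of order $\log T$ [11]. Feischl [12] bounded the triangular factors of uniformly stable matrices by a power of $T$ strictly below $1/2$. We are not aware of an earlier determination of the exponent for strongly monotone problems.

The main contributions are:

- For strongly monotone games with independent disturbances, we bound the gain of the equilibrium under causal changes of the disturbance by $O(T^{\theta/\pi})$, or $O(\log T)$ in potential games. The angle $\theta$ measures the distance from a potential game. If the pseudo-gradient is Lipschitz and has finite memory, the memory length replaces $T$.
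- We show that the equilibrium inherits Gaussian concentration, or a Poincaré inequality, with this factor.
- Under Talagrand's inequality, a Slater condition and smoothness of the constraints, we extend the tightened game of [1] to unrestricted disturbance feedback.
- We give matching examples for every $\theta$. In them, any margin independent of $T$ leads to a violation probability tending to $1/2$.

The main proof tests the equilibrium conditions with a multiplier of Zames–Falb type [13]. Its fractional symbol is in the spirit of the hidden coercivity of parabolic equations [14], and one error term is handled by a subdivision argument as in Young integration [15]. The passage from couplings to concentration is due to Marton and Talagrand [8], [16]. The examples use Fisher–Hartwig matrices [17]. Unlike [1], we need strong monotonicity and independence (see Remark 3), and we do not propose an equilibrium-seeking algorithm.

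**Notations:** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For random vectors, $\langle x,y\rangle_2=\mathbb E\langle x,y\rangle$ and $\|x\|_2^2=\langle x,x\rangle_2$. We write $w_{\le t}=(w_1,\dots,w_t)$ and $a_+=\max\{a,0\}$. The quadratic Wasserstein distance, relative entropy and chi-square divergence are $W_2$, $\mathrm{KL}$ and $\chi^2$.

## II. Modeling Framework and Problem Statement

At each time $t\in\{0,\dots,T\}$, player $i\in\{1,\dots,N\}$ selects $u^i_t$ in a nonempty closed convex set $\mathcal D^i_t$. Let $u_t\in\mathcal D_t=\prod_i\mathcal D^i_t$ collect the actions at time $t$, and let $u\in\mathcal D=\prod_t\mathcal D_t$. From a known $s_0$, the shared state evolves as
$$s_t=A_ts_{t-1}+\sum_{i=1}^NB^i_tu^i_{t-1}+w_t,\qquad t=1,\dots,T.$$
The trajectory is affine in $(u,w)$, so we write costs and constraints directly as $J^i(u,w)$ and $\xi^j(u,w)$.

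**Assumption 1.** The vectors $w_1,\dots,w_T$ are independent and square integrable. Their laws are $P_1,\dots,P_T$, and $P=\bigotimes_tP_t$.

The information structure is disturbance feedback. A profile is *admissible* if each $u_t$ is a square-integrable function of $w_{\le t}$ with values in $\mathcal D_t$. The set of admissible profiles is $\mathcal U$. When one player deviates, the others keep their functions of the disturbance, as in [5], [6]. This differs from Markov-perfect equilibrium in state feedback.

In the game $\mathcal G_1$, player $i$ solves, over its admissible strategies,
$$\min_{u^i}\ \mathbb E[J^i(u,w)]\quad\text{s.t.}\quad\mathbb P\{\xi^j(u,w)\le0\}\ge1-\gamma^j,\quad j=1,\dots,m,$$
where $\gamma^j\in(0,1/2]$.

**Definition 1.** A feasible profile is an $\varepsilon$-stochastic generalized Nash equilibrium ($\varepsilon$-SGNE) if no feasible unilateral deviation lowers the deviating player's expected cost by more than $\varepsilon$.

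**Assumption 2.** Each $J^i$ is convex and differentiable in $u^i$, and integrable for admissible profiles. On $\mathcal D$, the pseudo-gradient $F=(\nabla_{u^i}J^i)_{i=1}^N$ splits as
$$F(u,w)=\nabla_u\Phi(u,w)+G(u,w).$$
For every $w$, the function $\Phi(\cdot,w)$ is continuously differentiable and $\mu$-strongly convex with $\mu>0$, and $G(\cdot,w)$ is monotone and $L$-Lipschitz. Both $\nabla_u\Phi$ and $G$ are $\ell$-Lipschitz in $w$ and grow at most linearly in $(u,w)$. If $L=0$, we take $G=0$.

Define
$$\theta=\arctan\frac L\mu,\qquad\Lambda_\theta(T)=\begin{cases}T^{\theta/\pi},&0<\theta<\pi/2,\\ \ln(T+1),&\theta=0.\end{cases}$$

**Remark 1.** The splitting exists whenever $F(\cdot,w)$ is $\mu$-strongly monotone and $L_F$-Lipschitz. Taking $\Phi=\mu\|u\|^2/2$ gives $L=(L_F^2-\mu^2)^{1/2}$ and $\theta=\arccos(\mu/L_F)$. Other splittings can give a much smaller angle. The microgrid game of [1] has a strongly convex potential, so there $\theta=0$.

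For a nonempty closed convex set $\mathcal C\subseteq\mathcal U$, consider the stochastic variational inequality of finding $u_\star\in\mathcal C$ such that
$$\langle F(u_\star,w),y-u_\star\rangle_2\ge0\qquad\forall y\in\mathcal C.\tag{1}$$
The operator is continuous and strongly monotone in $L^2$, so (1) has exactly one solution [18, Ch. III]. For $\mathcal C=\mathcal U$, it is the Nash equilibrium of the game without coupling constraints. We study this case first and restore the coupling constraints in Section IV.

## III. Concentration of Measure at Equilibrium

### A. Gain under causal changes of the disturbance

The main estimate concerns a sequence of plans, each of which is an equilibrium once the earlier actions are frozen.

**Lemma 1.** Let Assumption 2 hold, and let $M\ge1$. Let $(u^k,w^k)_{k=0}^M$ be square-integrable random vectors with $u^k\in\mathcal D$. Suppose that, for some numbers $\delta_t$ and all indices $k,r$ in $\{0,\dots,M\}$,
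$$\|w^r-w^k\|_2^2\le\sum_{k<t\le r}\delta_t^2\qquad(r>k),\tag{2}$$
$$\langle F(u^k,w^k),u^r-u^k\rangle_2\ge0\qquad(r\ge k-1).\tag{3}$$
Then, for a constant $C_\theta$ depending only on $\theta$,
$$\|u^M-u^0\|_2\le C_\theta\Lambda_\theta(M)\frac\ell\mu\Big(\sum_{t=1}^M\delta_t^2\Big)^{1/2}.$$

*Proof.* See Appendix. ∎

**Definition 2.** A *causal coupling* is a pair $(w,w')$ adapted to a filtration $(\mathcal F_t)$ such that each $w_t$ has law $P_t$ and is independent of $\mathcal F_{t-1}$, and the law of $w'$ has a bounded density with respect to $P$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $u_\star$ solve (1) with $\mathcal C=\mathcal U$. Every causal coupling satisfies
$$\|u_\star(w')-u_\star(w)\|_2\le\Gamma\|w'-w\|_2,\qquad\Gamma:=C_\theta\Lambda_\theta(T)\frac\ell\mu.\tag{4}$$

*Proof.* Let $F_t$ be the block of $F$ belonging to time $t$, and put $p_t(w_{\le t})=\mathbb E[F_t(u_\star,w)\mid w_{\le t}]$. In (1), change only the action at time $t$, on an event determined by $w_{\le t}$, to a point of a countable dense subset of $\mathcal D_t$. This shows that, $P$-almost surely,
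$$\langle p_t(w_{\le t}),v-u_{\star,t}(w_{\le t})\rangle\ge0\qquad\forall v\in\mathcal D_t.$$

For $0\le k\le T$, define
$$w^k=(w'_1,\dots,w'_k,w_{k+1},\dots,w_T),\qquad u^k=u_\star(w^k).$$
Each $w^k$ has a bounded density with respect to $P$. Hence $u^k$ is well defined and square integrable. Condition (2) holds with $\delta_t=\|w'_t-w_t\|_2$.

If $t\ge k$, the coordinates of $w^k$ after time $t$ have their original laws and are independent of $\mathcal F_t$. Therefore $\mathbb E[F_t(u^k,w^k)\mid\mathcal F_t]=p_t(w^k_{\le t})$. Every $u^r_t$ is $\mathcal F_t$-measurable and lies in $\mathcal D_t$, so
$$\langle F_t(u^k,w^k),u^r_t-u^k_t\rangle_2\ge0\qquad\text{for all }r\text{ and all }t\ge k.\tag{5}$$
If $r\ge k-1$, then $u^r_t=u^k_t$ for $t<k$. Summing (5) over $t\ge k$ gives (3), and Lemma 1 applies with $M=T$. ∎

**Remark 2.** With perfect foresight, strong monotonicity gives the gain $\ell/\mu$. The growth in (4) therefore comes from the gradual arrival of information. Using (3) only for $r=k\pm1$ gives $\|u^k-u^{k-1}\|_2\le\ell\delta_k/\mu$, and hence the factor $\sqrt T$.

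Lemma 1 also covers deterministic replanning. Suppose the players solve the game for a forecast $w$, and solve it again at each time $k$ with past actions frozen and $w'_{\le k}$ revealed. Their plans satisfy (3), so the realized actions are within $\Gamma\|w'-w\|$ of the initial plan.

**Proposition 1.** In Theorem 1, suppose also that $F(\cdot,w)$ is $L_F$-Lipschitz and that $F_t$ depends only on the $(u_r,w_r)$ with $|r-t|\le\tau$, for an integer $\tau\ge1$. Then (4) holds for every $T$ with
$$\Gamma=5(L_F/\mu)^2\,C_\theta\Lambda_\theta(\tau)\,\ell/\mu.$$

*Proof.* See Appendix. ∎

### B. Inheritance of concentration

**Assumption 3 (CoM).** For some $\sigma>0$, every $t$ and every law $\nu$,
$$W_2^2(\nu,P_t)\le2\sigma^2\,\mathrm{KL}(\nu\|P_t).$$

This is Talagrand's inequality, which characterizes dimension-free Gaussian concentration [19]. It holds for Gaussian laws with covariance at most $\sigma^2I$ [16], and more generally under a logarithmic Sobolev inequality [20]. Only $\sigma$ needs to be known.

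**Theorem 2.** Let Assumptions 1 and 2 hold, with $u_\star$ and $\Gamma$ as in Theorem 1.

(i) Let Assumption 3 hold, and let $\varphi(u,w)$ be $L_u$-Lipschitz in $u$ and $L_w$-Lipschitz in $w$. Then $Z=\varphi(u_\star,w)$ satisfies
$$\mathbb P\{Z-\mathbb EZ\ge r\}\le\exp\Big(-\frac{r^2}{2\sigma^2(L_w+\Gamma L_u)^2}\Big),\qquad r>0.$$

(ii) Suppose only that $W_2^2(\nu,P_t)\le2\sigma^2\chi^2(\nu\|P_t)$ for all $\nu$ and $t$, as follows from a Poincaré inequality with constant $\sigma^2$ [21]. Then every bounded $C^2$ function $\varphi$ with bounded first and second derivatives satisfies
$$\operatorname{Var}\varphi(u_\star)\le2\sigma^2\Gamma^2\,\mathbb E\|\nabla\varphi(u_\star)\|^2.$$

*Proof.* Let $\nu$ have a bounded density with respect to $P$. Given the past, draw $(w_t,w'_t)$ from an optimal coupling of $P_t$ and the conditional law $\nu_t(\cdot\mid w'_{\le t-1})$. These couplings can be chosen measurably [22, Cor. 5.22]. The result is a causal coupling with $w'\sim\nu$.

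(i) Assumption 3 and the chain rule give $\|w'-w\|_2^2\le2\sigma^2\mathrm{KL}(\nu\|P)$. Let $\mathcal A$ be an event of positive probability, and take $\nu=P(\cdot\mid\mathcal A)$. By (4),
$$\mathbb E[Z\mid\mathcal A]-\mathbb EZ\le(L_w+\Gamma L_u)\,\sigma\sqrt{2\ln(1/P(\mathcal A))}.\tag{6}$$
Choose $\mathcal A=\{Z-\mathbb EZ\ge r\}$ and rearrange.

(ii) Put $f=\varphi(u_\star)-\mathbb E\varphi(u_\star)$ and $f_t=\mathbb E[f\mid w_{\le t}]$. For small $h>0$, take $\nu=(1+hf)P$. Its conditional densities are $(1+hf_t)/(1+hf_{t-1})$. Their expected chi-square divergences therefore sum to $h^2\operatorname{Var}f\,(1+O(h))$. Taylor's formula and (4) give
$$h\operatorname{Var}f=\mathbb E[\varphi(u_\star(w'))-\varphi(u_\star(w))]\le h\sqrt2\,\sigma\Gamma\|\nabla\varphi(u_\star)\|_2\sqrt{\operatorname{Var}f}+O(h^2).$$
Divide by $h$ and let $h\to0$. ∎

**Remark 3.** Mere monotonicity is not enough. For a scalar $w_1\sim N(0,1)$, the cost $-w_1u_1$ on $[-R,R]$ gives $u_1=R\operatorname{sign}(w_1)$, with variance $R^2$.

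Nor can CoM of the whole profile replace independence. Let $w_2\sim N(0,I_d)$ and $w_1=\zeta w_2/(1+\|w_2\|)$, where $\zeta\in\{0,1\}$ is an independent fair coin. Since $\|w_1\|\le1$, every $1$-Lipschitz function of $w$ has Gaussian tails uniformly in $d$. The cost $\frac12\|u_1-w_2\|^2$ gives $u_1=\zeta w_2$, whose norm fluctuates on the scale $\sqrt d$.

## IV. Convex Tightening of the Game with Feedback

Let $\mathcal G_2$ be the game in which the chance constraints of $\mathcal G_1$ are replaced by
$$\mathbb E[\xi^j(u,w)]+\beta^j\le0,\qquad j=1,\dots,m.\tag{7}$$
Its *variational SGNE* (v-SGNE) is the solution of (1) over the admissible profiles satisfying (7). With feedback, a profile can satisfy (7) and still be unsafe. We show that the equilibrium is safe.

**Assumption 4.** Each $\xi^j$ is convex and continuously differentiable in $u$, $L^j_u$-Lipschitz in $u$, and $L^j_w$-Lipschitz in $w$. Its gradient $\nabla_u\xi^j$ is $\ell_\xi$-Lipschitz in $w$.

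For affine constraints, $\ell_\xi=0$.

**Theorem 3.** Let Assumptions 1–4 hold. Fix $y^\circ\in\mathcal U$ and $\kappa>0$, and set
$$\bar\lambda=\frac{\|F(y^\circ,w)\|_2^2}{4\mu\kappa},\qquad\beta^j=\Big(L^j_w+C_\theta\Lambda_\theta(T)\frac{\ell+\ell_\xi\bar\lambda}\mu L^j_u\Big)\sigma\sqrt{2\ln\frac1{\gamma^j}}.\tag{8}$$
Suppose that $\mathbb E[\xi^j(y^\circ,w)]+\beta^j\le-\kappa$ for all $j$. Then:

(i) $\mathcal G_2$ has a unique v-SGNE $u_\star$, with multipliers $\lambda^j\ge0$ satisfying $\sum_j\lambda^j\le\bar\lambda$.

(ii) $u_\star$ satisfies every chance constraint of $\mathcal G_1$.

(iii) If $\mathcal D$ is compact, $u_\star$ is an $\varepsilon$-SGNE of $\mathcal G_1$ with
$$\varepsilon=\sum_{j=1}^m\lambda^j(2\beta^j+\gamma^jb^j),\qquad b^j=\Big(\mathbb E\max_{u\in\mathcal D}\xi^j(u,w)\Big)_+.$$

*Proof.* (i) The feasible set is nonempty, closed and convex, which gives existence and uniqueness. The profile $u_\star$ minimizes $y\mapsto\langle F(u_\star,w),y\rangle_2$ over that set. By Slater's condition, there are complementary multipliers $\lambda^j\ge0$ with
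$$\langle F(u_\star,w),y-u_\star\rangle_2+\sum_j\lambda^j\big(\mathbb E[\xi^j(y,w)]+\beta^j\big)\ge0\qquad\forall y\in\mathcal U.\tag{9}$$
Taking $y=y^\circ$ and using strong monotonicity gives
$$\kappa\sum_j\lambda^j\le\langle F(y^\circ,w),y^\circ-u_\star\rangle_2-\mu\|y^\circ-u_\star\|_2^2\le\kappa\bar\lambda.$$

(ii) The left side of (9) is minimized at $y=u_\star$. The first-order condition says that $u_\star$ solves (1) on $\mathcal U$ with $\Phi$ replaced by $\Phi+\sum_j\lambda^j\xi^j$. This leaves $\mu$, $L$ and $\theta$ unchanged and increases $\ell$ by at most $\ell_\xi\bar\lambda$. Theorem 2(i) and (7) now give $\mathbb P\{\xi^j(u_\star,w)>0\}\le\gamma^j$.

(iii) Let $y$ be a deviation of player $i$ that is feasible in $\mathcal G_1$, and put $\mathcal A=\{\xi^j(y,w)>0\}$. Apply (6) to the $L^j_w$-Lipschitz function $\max_{u\in\mathcal D}\xi^j(u,w)$. Since $P(\mathcal A)\le\gamma^j$ and $p\sqrt{\ln(1/p)}$ is increasing on $(0,1/2]$,
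$$\mathbb E[\xi^j(y,w)]\le\mathbb E\Big[\mathbf 1_{\mathcal A}\max_{u\in\mathcal D}\xi^j(u,w)\Big]\le\gamma^j(b^j+\beta^j).$$
By convexity, the player gains at most $\langle F(u_\star,w),u_\star-y\rangle_2$. By (9), this is at most $\varepsilon$. ∎

Part (iii) follows the multiplier argument of [1, Theorem 1]. As there, $\varepsilon$ measures the price of tightening and need not be small.

## V. Sharpness of the Margin

**Theorem 4.** For every $\theta\in[0,\pi/2)$ and $T\ge1$, there is a two-player linear-quadratic game with unconstrained scalar actions and independent standard Gaussian disturbances such that:

(i) Assumption 2 holds with $\mu=\cos\theta$, $L=\sin\theta$ and $\ell=\sqrt2$, and $F$ is $1$-Lipschitz in $u$.

(ii) At the Nash equilibrium, the $1$-Lipschitz quantity $Z(u)=T^{-1/2}\sum_{t=1}^Tu^1_t$ is centered Gaussian with standard deviation at least $\Lambda_\theta(T)/5$.

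(iii) For any margin $\beta\ge0$ and the constraint $\xi=Z-\beta$, the v-SGNE of $\mathcal G_2$ satisfies
$$\mathbb P\{\xi>0\}\ge\mathbb P\{N(0,1)>5\beta/\Lambda_\theta(T)\}.$$

*Proof.* For $|a|\le1/2$, define the $T\times T$ Toeplitz matrix $E_a$ by
$$(E_a)_{jk}=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm ia(\omega-\pi)}e^{\mathrm i(j-k)\omega}\,d\omega=\frac{\sin\pi a}{\pi(j-k+a)},$$
with $E_0=I$. It is a compression of multiplication by $e^{\mathrm ia(\omega-\pi)}$. Hence its norm is at most $1$, its symmetric part is at least $\cos(\pi a)I$, and its skew part has norm at most $\sin(\pi|a|)$.

Put $\alpha=\theta/\pi$ and write $E_{-\alpha}=H+K$, with $H$ symmetric and $K$ skew. Let $s_t=w_t$, and let both players act at times $1,\dots,T$, with costs
$$J^i=\tfrac12\langle u^i,Hu^i\rangle+\langle u^i,Ku^{-i}\rangle-\langle u^i,E_{1/2}w\rangle,$$
where $u^{-i}$ is the other player's action. Take
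$$\Phi=\tfrac12\sum_i\langle u^i,Hu^i\rangle-\langle u^1+u^2,E_{1/2}w\rangle,\qquad G=(Ku^2,Ku^1).$$
The map $G$ is skew, hence monotone. The Jacobian of $F$ in $u$ is orthogonally similar to $\operatorname{diag}(E_{-\alpha},E_{-\alpha}^\top)$. This proves (i).

Let $v^{(k)}$ be the vector supported on the times $t\ge k$ that solves $(E_{-\alpha}v^{(k)})_t=(E_{1/2})_{tk}$ for $t\ge k$. The profile $u^1=u^2=\sum_kv^{(k)}w_k$ satisfies $\mathbb E[F_t\mid w_{\le t}]=0$, so it is the equilibrium.

Put $n=T-k+1$, and let $E^{(n)}$ be the $n\times n$ section of $E_{-\alpha}$, indexed from $0$. The sum of the entries of $v^{(k)}$ is
$$r_n=\sum_{j=0}^{n-1}\frac{y_j}{\pi(j+1/2)},\qquad\text{where }(E^{(n)})^\top y=\mathbf 1.$$
If $\alpha=0$, then $y=\mathbf 1$ and $r_n\ge\pi^{-1}\ln(2n+1)$. If $\alpha>0$, the solution $y$ is given by the partial fraction expansion
$$\prod_{l=0}^{n-1}\frac{z-l}{z-l+\alpha}=1-\frac{\sin\pi\alpha}\pi\sum_{j=0}^{n-1}\frac{y_j}{z-j+\alpha},$$
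because the left side vanishes at $z=0,\dots,n-1$. Taking residues,
$$y_j=\frac{\pi\alpha}{\sin\pi\alpha}\prod_{l=1}^j\Big(1-\frac\alpha l\Big)\prod_{l=1}^{n-1-j}\Big(1+\frac\alpha l\Big)>0.$$
Since $1+\alpha/l\ge(1+1/l)^\alpha$, we obtain $y_0\ge n^\alpha$ and $r_n\ge2n^\alpha/\pi$.

In both cases, $r_n\ge\Lambda_\theta(T)/\pi$ for $n\ge T/2$. Thus
$$\operatorname{Var}Z=\frac1T\sum_{n=1}^Tr_n^2\ge\frac{\Lambda_\theta(T)^2}{2\pi^2},$$
which proves (ii).

For (iii), constraint (7) reads $\mathbb EZ\le0$. The equilibrium just found satisfies it, so it is also the v-SGNE. ∎

**Remark 4.** Let $\gamma\le1/4$. By (iii), any safe margin that depends only on $T$, $\gamma$ and the constants in Assumptions 2–4 must be at least of order $\Lambda_\theta(T)\sqrt{\ln(1/\gamma)}$ for these constants. This matches (8). By (i), the exponent $\pi^{-1}\arccos(\mu/L_F)$ from Remark 1 is also optimal.

The lower bounds persist for sufficiently large compact action sets. With actions in $[-R,R]$, the equilibrium is centered by symmetry. Strong monotonicity bounds its $L^2$ distance from the unconstrained equilibrium by $1/\cos\theta$ times the error of clipping the latter to $[-R,R]$. That error vanishes as $R\to\infty$.

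## VI. Conclusion

For strongly monotone games with independent disturbances, disturbance feedback preserves concentration of measure up to a factor whose worst-case order is $T^{\theta/\pi}$, or $\log T$ for potential games. This factor determines the worst-case margin needed to enforce affine chance constraints through their expectations. The corresponding question for Markov-perfect equilibria is left open. So is the best rate for stage-additive costs with a fixed state dimension, since the examples above use costs that couple distant times.

## Appendix

### Proof of Lemma 1

All norms and inner products of random vectors are in $L^2$, and we omit the subscript. Divide $F$ by $\mu$, so that $\mu=1$ and $L=\tan\theta$. Put $\eta=\ell(\sum_t\delta_t^2)^{1/2}$, with the rescaled $\ell$. The symbol $\lesssim$ hides constants depending only on $\theta$.

Extend $(u^k,w^k)$ constantly for $k<0$ and for $k>M$. Inequality (3) remains valid. For sequences $f,g$ that are constant on each of these two ranges, write $\Delta f^k=f^k-f^{k-1}$ and, for $n\ge1$,
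$$[f,g]_n=\sum_{k\in\mathbb Z}\langle f^{k+n}-f^k,g^{k+n}-g^k\rangle,$$
$$\mathcal B_n(f,g)=\sum_{j\ge0}(n-j)_+\sum_{k\in\mathbb Z}\langle\Delta f^{k-j},\Delta g^k\rangle.$$
These sums have finitely many nonzero terms. Expanding in increments gives
$$\mathcal B_n(f,g)=-\sum_k\big\langle f^k,(g^{k+n}-g^k)+n(g^{k-1}-g^k)\big\rangle,\tag{10}$$
$$\mathcal B_n(f,g)+\mathcal B_n(g,f)=[f,g]_n+n[f,g]_1.\tag{11}$$
Set $U_n=[u,u]_n^{1/2}$. By (2), $\ell^2[w,w]_n\le n\eta^2$.

**Step 1: the convex part.** Let $\Psi=\Phi-\frac12\|u\|^2$, which is convex in $u$. Subtract a function of $w$ so that $\Psi$ vanishes at a fixed point of $\mathcal D$. It then has at most quadratic growth. Define
$$\psi(r,k)=\mathbb E\Psi(u^r,w^k),\qquad D_n=\sum_k\big(\psi(k+n,k)-\psi(k,k)\big),\quad n\in\mathbb Z.$$
Write $G^k=G(u^k,w^k)$, and similarly $F^k$. By (3) and (10), $\mathcal B_n(F,u)\le0$. Applying the gradient inequality for $\Psi$ in (10) yields
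$$\mathcal B_n(u,u)+\mathcal B_n(G,u)\le D_n+nD_{-1}.\tag{12}$$

Since $\nabla_u\Psi$ is $\ell$-Lipschitz in $w$,
$$|\psi(r,k)-\psi(r',k)-\psi(r,k')+\psi(r',k')|\le\ell\|u^r-u^{r'}\|\,\|w^k-w^{k'}\|.$$
Take $r=k+n+n'$ and $r'=k'=k+n$, sum over $k$, and apply the Cauchy–Schwarz inequality. For $n\ge1$ and $n'\ne0$, this gives
$$|D_{n+n'}-D_n-D_{n'}|\le\eta\sqrt n\,U_{|n'|}.\tag{13}$$
In particular, $|D_1+D_{-1}|\le\eta U_1$.

**Step 2: potential games.** Suppose $G=0$, and put $a_j=2^{-j/2}U_{2^j}$. Repeated use of (13) gives
$$2^{-j}D_{2^j}\le D_1+\frac\eta2\sum_{l<j}a_l.$$
By (11) and (12), it follows that $a_j^2\le\eta\big(2a_0+\sum_{l<j}a_l\big)$. Hence $\max_{j\le J}a_j\le(J+2)\eta$.

Choose $J$ with $2M\le2^J<4M$. For $n\ge M$, we have $U_n^2\ge(n-M+1)\|u^M-u^0\|^2$. Therefore
$$\|u^M-u^0\|\le\sqrt2\,a_J\le\sqrt2\,(4+\log_2M)\,\eta.$$
This proves the lemma for $\theta=0$.

**Step 3: the multiplier.** From now on, $\alpha=\theta/\pi\in(0,1/2)$. Fix $p$, depending only on $\theta$, with $\alpha<p<\min\{2\alpha,1/2\}$. Let
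$$\bar U=\sup_{n\ge1}n^{-1/2-p}U_n,$$
which is finite because $U_n=O(\sqrt n)$.

For $n\ge2$, apply (13) to $n=\lfloor n/2\rfloor+\lceil n/2\rceil$. Since $\lfloor n/2\rfloor^{1+p}+\lceil n/2\rceil^{1+p}\le(2/3)^pn^{1+p}$, induction gives
$$|D_n-nD_1|\le\frac{\eta\bar Un^{1+p}}{1-(2/3)^p}.$$
Thus (12) becomes
$$\mathcal B_n(u,u)+\mathcal B_n(G,u)\lesssim\eta\bar Un^{1+p}.\tag{14}$$

Put $a=1-2\alpha$, $b=1-2p$ and $\rho=1-1/M$, so that $0<b<a<1$. With principal powers, define
$$S=S_1+S_2,\qquad S_1(\omega)=(1-\rho e^{\mathrm i\omega})^{-a},\qquad S_2(\omega)=(1-e^{\mathrm i\omega})^{-b}.$$
The function $S$ is integrable. Its negative Fourier coefficients vanish, and the others are
$$c_j=\rho^j\prod_{l=1}^j\Big(1-\frac{1-a}l\Big)+\prod_{l=1}^j\Big(1-\frac{1-b}l\Big)\le2(j+1)^{-2\alpha},\qquad j\ge0.$$
The two products are the $j$th moments of the laws $\mathrm{Beta}(a,1-a)$ and $\mathrm{Beta}(b,1-b)$. For $0\le x<1$, we have $x^j=\sum_{n\ge1}(n-j)_+x^{n-1}(1-x)^2$. Integrating this identity gives weights $q_n\ge0$ with
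$$c_j=\sum_{n\ge1}q_n(n-j)_+.$$
Moreover, $\sum_{j\ge0}(n-j)_+(j+1)^{p-1}\ge n^{1+p}/2$. Since $p<2\alpha$,
$$\sum_nq_nn^{1+p}\le2\sum_jc_j(j+1)^{p-1}\lesssim1.\tag{15}$$

We next bound $\operatorname{Re}S-L|\operatorname{Im}S|$ from below. Let $z=1-\rho e^{\mathrm i\omega}$ and $\phi=\arg z$. Then $|z|\ge\operatorname{Re}z\ge1/M$. Using $\theta=(1-a)\pi/2$ and concavity of the sine,
$$\operatorname{Re}S_1-L|\operatorname{Im}S_1|=|z|^{-a}\frac{\sin(a(\pi/2-|\phi|))}{\sin(a\pi/2)}\ge\frac2\pi|z|^{-a}\cos\phi\ge\frac2\pi M^{a-2}|z|^{-2}.$$
Also, $|\arg S_2|\le b\pi/2$ and $\theta+b\pi/2<\pi/2$. With $c_*=\cos(\theta+b\pi/2)/\cos\theta>0$, we obtain
$$\operatorname{Re}S-L|\operatorname{Im}S|\ge\frac2\pi M^{a-2}|z|^{-2}+c_*|S_2|>0.\tag{16}$$

**Step 4: the energy estimate.** In the complexified space $L^2$, define
$$X(\omega)=\sum_k\Delta u^ke^{\mathrm ik\omega},\qquad Y(\omega)=\sum_k\Delta G^ke^{\mathrm ik\omega}.$$
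Integrals below are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$. Let $\mathcal B=\sum_nq_n\mathcal B_n$. Then
$$\mathcal B(u,u)=\int\operatorname{Re}S\,\|X\|^2,\qquad\mathcal B(G,u)=\operatorname{Re}\int S\,\langle Y,X\rangle.$$

Monotonicity and Lipschitz continuity of $G$, applied to pairs of points of the sequence, give
$$[G,u]_n\ge-\eta\sqrt n\,U_n,\qquad[G,G]_n\le(LU_n+\eta\sqrt n)^2.$$
By (11),
$$\int\operatorname{Re}S\,\operatorname{Re}\langle Y,X\rangle=\frac12\sum_nq_n\big([G,u]_n+n[G,u]_1\big),$$
and the same identity holds for the pairs $(G,G)$ and $(u,u)$. Using (15), we find a constant $C$ depending only on $\theta$ such that
$$\int\operatorname{Re}S\,\operatorname{Re}\langle Y,X\rangle\ge-C\eta\bar U,$$
$$\int\operatorname{Re}S\,\|Y\|^2\le L^2\int\operatorname{Re}S\,\|X\|^2+C(\eta\bar U+\eta^2).$$
For the remaining part of $\mathcal B(G,u)$, note that $L|\operatorname{Im}S|\le\operatorname{Re}S$ by (16). Hence
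$$|\operatorname{Im}S|\,\|X\|\,\|Y\|\le\frac L2|\operatorname{Im}S|\,\|X\|^2+\frac1{2L^2}\operatorname{Re}S\,\|Y\|^2.$$

Define
$$Q=\int\big(\operatorname{Re}S-L|\operatorname{Im}S|\big)\|X\|^2.$$
The last three inequalities show that $\mathcal B(u,u)+\mathcal B(G,u)\ge Q/2-C'(\eta\bar U+\eta^2)$, where $C'$ depends only on $\theta$. Summing (14) with the weights $q_n$ therefore yields
$$Q\lesssim\eta\bar U+\eta^2.\tag{17}$$

Let $d_n(\omega)=\sum_{k=0}^{n-1}e^{\mathrm ik\omega}$. From $|d_n|\le\min\{n,2/|1-e^{\mathrm i\omega}|\}$, we get $|d_n|^2\le2n^{1+2p}|S_2|$. Parseval's identity and (16) give
$$U_n^2=\int|d_n|^2\|X\|^2\le2n^{1+2p}Q/c_*.$$
Thus $\bar U^2\lesssim Q$, and (17) implies $Q\lesssim\eta^2$.

**Step 5: the endpoints.** Let $v_k=(1-\operatorname{dist}(k,[1,M])/M)_+$ and $V(\omega)=\sum_kv_ke^{\mathrm ik\omega}$. Since $v_k=1$ on the support of $\Delta u$, we have $u^M-u^0=\int\overline VX$. From $|z|^2\le M^{-2}+|1-e^{\mathrm i\omega}|^2$,
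$$\int|z|^2|V|^2\le M^{-2}\sum_kv_k^2+\sum_k(v_k-v_{k-1})^2\le\frac5M.$$
The Cauchy–Schwarz inequality and (16) now give
$$\|u^M-u^0\|^2\le\frac5M\int|z|^{-2}\|X\|^2\le\frac{5\pi}2M^{1-a}Q\lesssim M^{2\theta/\pi}\eta^2.\qquad∎$$

### Proof of Proposition 1

We use a decay argument analogous to that for inverses of band matrices [23]. Take the sequence $(u^k,w^k)$ from Theorem 1, extended constantly beyond $T$. Divide time into blocks $I_j=(j\tau,(j+1)\tau]$, $j\ge0$, and put $z^l=u^{(l+1)\tau}-u^{l\tau}$. This vector vanishes before $I_l$. Lemma 1, applied between the indices $l\tau$ and $(l+1)\tau$, gives
$$\|z^l\|_2\le C_\theta\Lambda_\theta(\tau)\frac\ell\mu\Big(\sum_{t\in I_l}\delta_t^2\Big)^{1/2}.\tag{18}$$

Fix $l$ and $j\ge l+2$. Let $z_{\ge j}$ be the restriction of $z^l$ to the blocks from $I_j$ on, and put $e_j=\|z_{\ge j}\|_2^2$. On those blocks, $F$ depends neither on the disturbances in $I_l$ nor on the actions before $I_{j-1}$. Adding (5) for the two plans therefore gives, with $u=u^{l\tau}$ and the argument $w^{l\tau}$ suppressed,
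$$\langle F(u+z_{\ge j-1})-F(u),z_{\ge j}\rangle_2\le0.$$
Insert $F(u+z_{\ge j})$, noting that all these points lie in the product set $\mathcal D$. Strong monotonicity and Lipschitz continuity give
$$\mu e_j\le L_F\sqrt{e_{j-1}-e_j}\,\sqrt{e_j}.$$
Hence $e_j\le qe_{j-1}$, where $R=L_F/\mu\ge1$ and $q=R^2/(1+R^2)$.

For every $j\ge l$, the norm of $z^l$ on $I_j$ is thus at most $q^{(j-l-1)_+/2}\|z^l\|_2$. Young's convolution inequality yields
$$\Big\|\sum_lz^l\Big\|_2\le\Big(1+\frac1{1-\sqrt q}\Big)\Big(\sum_l\|z^l\|_2^2\Big)^{1/2}\le5R^2\Big(\sum_l\|z^l\|_2^2\Big)^{1/2}.$$
Together with (18), this proves the claim. ∎
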